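# The Price of Pooling

Claude

*Autonomous unpublished manuscript*

### How Many Bits a Planner Needs in Sparse-Evidence Search

**Abstract.** A planner who pools searchers' clues can redirect duplicated effort, but must first collect the clues. We determine what this costs in the sparse-evidence limit of Nakajima's discovery benchmark. There are $M\to\infty$ boxes, one target, and $N\sim\alpha M$ cooperative searchers, with $0<\alpha<1$. Their clues are symmetric and conditionally independent, with fixed likelihood ratio $r>1$. A coordinator puts adaptive yes/no questions to individual searchers and may delegate the final choices to them. We obtain the frontier between expected communication and discovery in closed form. Although the pooled posterior can be written in $O(1)$ bits per searcher, $o(\log M)$ questions per searcher yield no limiting gain over silent clue-following when $r\ge1/(1-\alpha)$. Below that threshold, one question per searcher helps. The planner's limiting value is first reached at $(1-\alpha)(e^\alpha-1)M\log_2M$ questions to leading order, whatever $r$ is.

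We then remove delegation. At every positive communication rate and every action budget proportional to $M$, the best discovery probability equals the best power of a truncated sequential test between Poisson rates $1$ and $r$. At $\alpha=1/2$ and $r=3.75$, a coordinator who must name every box needs $53.7\%$ of full disclosure just to match searchers who say nothing.

## 1. Introduction

A group can need little information to search well and still have to talk at length to obtain it. To remove duplicated effort, an organization needs only to know which candidates have support. That knowledge is scattered, however, and no member knows whether her own lead is a duplicate.

Nakajima (2026a) provides a benchmark in which the value of this knowledge is exact. Each searcher holds a noisy clue to the location of one target. In his canonical large-market limit, searchers who follow their own clues succeed with probability $0.847$. A planner who pools the clues and assigns the best portfolio succeeds with probability $0.874$. The planner's decision depends only on the report counts, which fit in $M+N$ bits. Announcing every clue takes about $N\log_2M$ bits. We ask which of these is the true price of the planner's advantage, and what a smaller budget buys.

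The answer has three parts, all for cooperative searchers in that sparse-evidence limit.

First, we compute the best discovery probability at every communication rate, over all interactive protocols. The price is of order $\log M$ bits per searcher. At the canonical parameters, a vanishing share of full disclosure buys none of the planner's gain, a $17.5\%$ share buys $45\%$ of it, and a $64.9\%$ share buys all of it. One pass through the searchers is optimal.

Second, we show why no more elaborate conversation does better. Seen from a single box, every protocol is approximately a Poisson process watched until a stopping time. An arrival is a searcher identified as holding that box, and each identification costs about $\log_2M$ bits.

Third, we measure the value of delegation. If the coordinator must name the boxes herself, her problem is asymptotically equivalent to sequential hypothesis testing. The action budget is the size of the test, the communication rate is its expected duration, and discovery is its power.

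The logarithmic cost of identifying a holder is known from multiparty communication complexity (Phillips, Verbin, and Zhang, 2012; Braverman and Oshman, 2015). Those results determine the cost of computing a function up to a constant factor. Here we obtain the whole tradeoff with exact constants, for a team whose members may act on information they never transmit. Section 6 gives the other precedents.

## 2. The consultation benchmark

The target $\theta$ is uniform on $M$ boxes. Given $\theta$, the clues $X_1,\dots,X_N$ are independent. A clue names the target with probability $p$ and each other box with probability $q$, where
$$
p=rq,\qquad q=\frac1{M-1+r}.
$$
Discovery $G$ is the probability that someone opens the target. Except in Proposition 1, we let $M\to\infty$ with $N/M\to\alpha\in(0,1)$ and $r>1$ fixed. In this limit, Nakajima (2026a) shows that private clue-following and the pooled top-$N$ portfolio achieve
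$$
G_{\rm private}=1-e^{-\alpha r},\qquad G_{\rm planner}=1-(1-\alpha)e^{-\alpha(r-1)}.
$$
The *canonical scaling* is $\alpha=1/2$, $r=3.75$. We write $\log$ for the base-two logarithm.

**Definition 1 (Protocol).** A deterministic protocol is a finite binary tree. Each internal node asks one searcher whether her clue lies in a specified set. Each leaf gives every searcher $i$ an instruction $f_i:[M]\to[M]$, and she opens $f_i(X_i)$. A protocol is a lottery over deterministic protocols, independent of the target and the clues. Its cost $B$ is the expected number of questions.

Instructions are free and interaction is unrestricted. This is the usual blackboard model with public randomness, so the coordinator need not be a separate person.

**Definition 2 (Communication frontier).** A sequence of protocols has *rate* at most $\beta$ if $\limsup B/(M\log M)\le\beta$. The frontier $\Gamma(\beta)$ is the supremum of $\limsup G$ over such sequences.

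Announcing every clue has rate $\alpha$, so $\beta/\alpha$ is the *share of full disclosure*. Rate zero means $o(\log M)$ questions per searcher.

## 3. The communication frontier

For $0\le s\le\alpha$, define
$$
t(s)=\min\Bigl\{\alpha-s,\ \bigl(1-\tfrac1r\bigr)e^{-s}\Bigr\},
\qquad
\beta(s)=(1-\alpha)\,\frac{e^s-1}{1-t(s)}.
$$
The function $t$ is continuous and piecewise smooth with $t'\ge-1$. Hence $\beta'\ge(1-\alpha)(1-te^s)/(1-t)^2>0$, and $\beta(s)$ rises continuously from $0$ to
$$
\beta^*=(1-\alpha)(e^\alpha-1).
$$

**Theorem 1 (Exact frontier).** *For every $\alpha\in(0,1)$, $r>1$, and $s\in[0,\alpha]$,*
$$
\Gamma(\beta(s))=1-(1-\alpha)\,\frac{e^{-(r-1)s-r\,t(s)}}{1-t(s)}. \tag{1}
$$
*The frontier is concave, is strictly increasing on $[0,\beta^*]$, and equals $G_{\rm planner}$ for $\beta\ge\beta^*$.*

We attain (1) next. The matching bound and the shape of the frontier are proved in Appendix A, using the two lemmas of Section 4.

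### 3.1 An optimal protocol

Fix $s$, write $t=t(s)$, and put $u=(1-\alpha)e^s/(1-t)$. Then $u\le1$, because $e^{-s}(1-t)\ge1-s-t\ge1-\alpha$. The coordinator begins with a list of $\lfloor uM\rfloor$ boxes that she hopes to leave unopened.

1. **Strike.** Each of the first $\lfloor sN/\alpha\rfloor$ searchers is asked in turn whether her clue is still on the list. If it is, she names it and it is struck off.
2. **Delegate.** Each of the next $\lfloor tN/\alpha\rfloor$ searchers is asked only whether her clue is on the final list. If it is, she opens that box without naming it.
3. **Assign.** All other searchers, including those from stage 1, are sent to distinct boxes off the list, taken in random order. Any surplus searchers act arbitrarily.

*Proof that (1) is attained.* Condition on $\theta$. The final list size has mean $(ue^{-s}+o(1))M$, and changing one clue changes it by at most one. Its variance is therefore $O(M)$, and the listed fraction tends in probability to $ue^{-s}=(1-\alpha)/(1-t)$. The number of yes answers in stage 2, divided by $M$, then tends to $t(1-\alpha)/(1-t)$.

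The number of stage 3 searchers and the number of unlisted boxes, divided by $M$, have the same limit:
$$
\alpha-\frac{t(1-\alpha)}{1-t}=\frac{\alpha-t}{1-t}=1-\frac{1-\alpha}{1-t}.
$$
If $t<\alpha$, a vanishing fraction of the unlisted boxes is left unopened, and the random order puts the target among them with probability $o(1)$. If $t=\alpha$, then $s=0$, $u=1$, and no box is unlisted.

Apart from that event, the target is missed only if it starts on the list and no searcher in stages 1 or 2 holds it. This has limiting probability $ue^{-r(s+t)}$, the miss probability in (1).

The cost is at most $N$ questions plus $\lceil\log M\rceil$ for each struck box. The rate is therefore at most $u(1-e^{-s})=\beta(s)$. ∎

**Table 1. The frontier at the canonical scaling.**

| $s$ | Share of full disclosure | Discovery | Share of planner's gain |
|---|---|---|---|
| 0 | 0 | 0.8466 | 0% |
| 0.1 | 0.1753 | 0.8588 | 45.0% |
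| 0.2 | 0.3163 | 0.8662 | 72.6% |
| 0.3 | 0.4373 | 0.8706 | 89.0% |
| 0.4 | 0.5465 | 0.8729 | 97.5% |
| 0.5 | 0.6487 | 0.8736 | 100% |

### 3.2 When short messages are worthless

**Corollary 1 (Threshold for short messages).**

*(i) If $r\ge1/(1-\alpha)$, then $\Gamma(0)=G_{\rm private}$.*

*(ii) If $1<r<1/(1-\alpha)$, then $\Gamma(0)=1-r(1-\alpha)e^{-(r-1)}>G_{\rm private}$. This value is attained with at most one question per searcher.*

*Proof.* Take $s=0$ in (1), so that $t=\min\{\alpha,1-1/r\}$ and stage 1 is empty. The inequality in (ii) holds because $e^{-rt}/(1-t)$ is uniquely minimized on $[0,1)$ at $t=1-1/r$. ∎

In both cases, one question per searcher achieves everything that $o(\log M)$ questions can. With no questions at all, the problem is the private-information team problem posed by Nakajima (2026a). There, part (i) has an exact finite counterpart.

**Proposition 1 (Silent teams).** *Let $N<M$ and $p\ge1/(M-N+1)$, or equivalently $r\ge(M-1)/(M-N)$. Then clue-following maximizes discovery among protocols that ask no questions.*

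*Proof.* It suffices to treat deterministic instructions. Fix a box $b$, and let $n_i=|f_i^{-1}(b)|$ and $n=\sum_in_i$. Let $j$ count the nonzero $n_i$. Given $\theta=b$, searcher $i$ misses with probability at least $q(M-n_i)=(1-p)\bigl(1-\frac{n_i-1}{M-1}\bigr)$, and she misses surely if $n_i=0$.

For $j\ge1$ and $n<M$, the team therefore misses with probability at least
$$
(1-p)^j\Bigl(1-\frac{n-j}{M-1}\Bigr)\ \ge\ (1-p)^j\,\frac{M-n}{M-j}\ \ge\ (1-p)^N\,\frac{M-n}{M-N}.
$$
The last step holds because the hypothesis makes $(1-p)^j/(M-j)$ nonincreasing on $0\le j\le N$. The same monotonicity gives the final bound for $j=0$, and that bound is trivial for $n\ge M$. The average of $n$ over boxes is $N$, so $1-G\ge(1-p)^N$. ∎

The sixteen-box, eight-searcher instance satisfies the hypothesis, since $0.20\ge1/9$.

## 4. Questions as Poisson time

Fix a deterministic protocol and set $K=\lceil\log M\rceil$. Take $M$ large enough that $K<M$ and $N\le M$. In this section and in the upper bounds of the appendices, every $o(1)$ term in a bound for a deterministic protocol is uniform over protocols, boxes, and the cells defined below.

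Let $\mathbb P$ be the law of the clues, $\mathbb P_b$ their law given $\theta=b$, and $\mathbb U$ the law of independent uniform clues. If $C_b$ clues name box $b$, then
$$
\frac{d\mathbb P_b}{d\mathbb U}=(Mq)^Nr^{C_b},\qquad (Mq)^N\to e^{-\alpha(r-1)}. \tag{2}
$$

### 4.1 Exposure

At each node, the clue profiles consistent with the answers form a product $R_1\times\dots\times R_N$. We refine the protocol as follows. As soon as $|R_i|\le K$, searcher $i$'s clue is disclosed for free, and she is called *exposed*. The final products of the refined protocol are its *cells*. Each cell lies within one leaf, and each of its sides is a singleton or has more than $K$ elements.

Fix a box $b$. Let $k_b$ be the number of exposed searchers whose clue is $b$. Put $x_i=\mathbf 1\{b\in R_i\}/|R_i|$ for unexposed searchers and $x_i=0$ for exposed ones, and let
$$
m_b=\sum_ix_i.
$$
Thus $k_b$ counts the known reports for $b$, and $m_b$ is the expected number still hidden under $\mathbb U$. Every $x_i$ is at most $1/K$, and $\mathbb E_{\mathbb U}[k_b+m_b]=N/M$.

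**Lemma 1 (Cost of exposure).**
$$
\frac1M\sum_b\mathbb E_{\mathbb U}[k_b]\le(1+o(1))\frac{B}{M\log M}+o(1).
$$

*Proof.* The number $\nu=\sum_bk_b$ of exposed searchers is the number of sides of the original leaf with at most $K$ elements. Given any value of $\theta$, that leaf has probability at most $(Kp)^\nu$. The leaves form a prefix code, so $B$ is at least the entropy of the leaf under $\mathbb P$. Hence
$$
B\ge\mathbb E_{\mathbb P}[\nu]\,\log\frac1{Kp}=(1-o(1))\,\mathbb E_{\mathbb P}[\nu]\log M.
$$

It remains to replace $\mathbb P$ by $\mathbb U$. The $\mathbb U$-expectation of the product of the densities (2) for boxes $b$ and $b'$ is
$$
\bigl[Mq^2(M-2+2r)\bigr]^N\le1\quad(b\ne b'),\qquad
\bigl[Mq^2(M-1+r^2)\bigr]^N\le e^{r^2}\quad(b=b').
$$
Since $\mathbb P$ is the average of the $\mathbb P_b$, its density has variance at most $e^{r^2}/M$. The total variation distance between $\mathbb P$ and $\mathbb U$ therefore vanishes. As $\nu\le M$, the two expectations of $\nu/M$ differ by $o(1)$. ∎

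### 4.2 The embedding

Let $Z$ be a rate-one Poisson process. Stopping times may use auxiliary randomness independent of $Z$. For any bounded stopping time $T$, optional stopping of the martingales $e^\sigma\mathbf 1\{Z_\sigma=0\}$ and $Z_\sigma-\sigma$ gives
$$
\mathbb E\bigl[(e^T-1)\mathbf 1\{Z_T=0\}\bigr]=\Pr(Z_T\ge1)\le\mathbb E[Z_T]=\mathbb E[T]. \tag{3}
$$
Put $\eta=\sqrt{2/K}+|N/M-\alpha|$, which tends to zero.

**Lemma 2 (Poisson embedding).** *For each box $b$, there is a randomized rule that watches $Z$ until a stopping time $T\le\alpha$ and then outputs a cell. The cell has its $\mathbb U$-distribution, and*
$$
\mathbb E[T]\le\mathbb E[k_b],\qquad \Pr(Z_T\ne k_b)\le\eta,\qquad \mathbb E\,|m_b+T-\alpha|\le\eta. \tag{4}
$$

*Proof.* Questions to exposed searchers have known answers and can be skipped. Each remaining step of the refined protocol splits one searcher's set $R$, with $|R|>K$, into singletons and parts of size greater than $K$. Under $\mathbb U$, a part is chosen with probability proportional to its size. We simulate the steps as follows.

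- If $\{b\}$ is not a part, choose the part using auxiliary randomness. No time passes.
- If $\{b\}$ is a part, let $h=1/|R|$. Watch $Z$ until its next arrival or for a time $-\ln(1-h)$, whichever is shorter. An arrival has probability $h$, and in that case choose $\{b\}$. Otherwise choose among the other parts in proportion to size.

The final cell has the required distribution. The total time $T^*$ is a bounded stopping time, and $Z_{T^*}=k_b$. In particular, $\mathbb E[T^*]=\mathbb E[k_b]$.

We claim that $m_b$ plus elapsed time is a martingale with small variance. It starts at $N/M$ and does not move in steps with $b\notin R$. There are two other kinds of step.

*The part containing $b$ is a singleton.* Then $m_b$ falls by exactly $h$, whichever part is chosen. The time $D$ spent has mean $h$, and $D\le-\ln(1-h)\le1/K$. The increment $D-h$ therefore has mean zero and variance at most $h/K$. The sum of $h$ over these steps has expectation $\mathbb E[k_b]\le1$, so they contribute at most $1/K$ to the total variance.

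*The part $R'$ containing $b$ has more than $K$ elements.* Then $x_i$ moves from $1/|R|$ to $1/|R'|$ with probability $|R'|/|R|$, and otherwise to zero. The increment has mean zero and variance
$$
\frac1{|R|}\Bigl(\frac1{|R'|}-\frac1{|R|}\Bigr).
$$
The first factor is the conditional $\mathbb U$-probability that $X_i=b$. The expected sum of these variances for searcher $i$ is thus
$$
\mathbb E_{\mathbb U}\Bigl[\mathbf 1\{X_i=b\}\sum\Bigl(\frac1{|R'|}-\frac1{|R|}\Bigr)\Bigr]\le\frac1{MK},
$$
because the sum telescopes on the event $X_i=b$. All searchers together contribute at most $1/K$.

It follows that $\mathbb E(m_b+T^*-N/M)^2\le2/K$, and so $\mathbb E|m_b+T^*-\alpha|\le\eta$.

Now put $T=\min\{T^*,\alpha\}$, and treat the increments of $Z$ after time $\alpha$ as auxiliary randomness. Since $m_b\ge0$, both $T^*-T$ and $|m_b+T-\alpha|$ are at most $|m_b+T^*-\alpha|$. Finally,
$$
\Pr(Z_T\ne k_b)\le\mathbb E[Z_{T^*}-Z_T]=\mathbb E[T^*-T]\le\eta. \qquad\blacksquare
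$$

A protocol can therefore clear a box of hidden reports only by running the risk of exposing one. Hashes and partial descriptions do not avoid this risk.

## 5. Command as sequential testing

Stage 2 of the optimal protocol lets searchers open boxes that the coordinator never learns. We now remove that option and allow a general action budget.

A *command protocol* ends with the coordinator naming at most $L$ boxes to be opened. It is *simultaneous* if, given the lottery, the questions put to each searcher depend only on her own earlier answers. For $L/M\to\lambda\in(0,1)$, let $\Gamma_{\rm cmd}(\lambda,\beta)$ and $\Gamma_{\rm sim}(\lambda,\beta)$ be the corresponding frontiers.

A *test* watches a Poisson process until a randomized stopping time $T\le\alpha$, and then either selects or passes. Its *size* and *power* are its probabilities of selecting under rates $1$ and $r$, respectively. Its *duration* is $\mathbb E[T]$ under rate $1$. It is *fixed-length* if $T$ depends only on the auxiliary randomness.

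**Theorem 2 (Testing equivalence).** *For $\alpha,\lambda\in(0,1)$, $r>1$, and $\beta>0$,*
$$
\Gamma_{\rm cmd}(\lambda,\beta)=\sup\{\text{power}:\ \text{size}\le\lambda,\ \text{duration}\le\beta\}.
$$
*The same identity holds for $\Gamma_{\rm sim}$, with the supremum restricted to fixed-length tests.*

The proof is in Appendix B. Nakajima's recovery budget counts the coordinated actions needed to match private search. Theorem 2 lets us count the questions as well. Write $\psi=re^{-\alpha(r-1)}$ for the smallest likelihood ratio that a test can have after an arrival.

**Corollary 2 (Recovery rates).** *Let $L=N$, and let $s\in(0,\alpha]$ satisfy*
$$
e^{-(r-1)s}\bigl(r-(r-1)e^{-s}\bigr)\le\psi. \tag{5}
$$
*The least rate at which the frontier reaches $1-(1-\alpha)e^{-(r-1)s}$ is $(1-\alpha)(e^s-1)$ under command and $(1-\alpha)se^s$ under simultaneous command. Condition (5) always holds at $s=\alpha$, where the value reached is $G_{\rm planner}$.*

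*Proof.* Let $c(\sigma)=e^\sigma-1$ for general tests and $c(\sigma)=\sigma e^\sigma$ for fixed-length tests. In both cases $\mathbb E[T]\ge\mathbb E[c(T)\mathbf 1\{Z_T=0\}]$. This is (3) in the first case, and follows from the independence of $T$ and $Z$ in the second.

Put $\kappa=(r-1)e^{-(r-1)s}/c'(s)>0$. The convex function $e^{-(r-1)\sigma}+\kappa c(\sigma)$ is minimized at $\sigma=s$, with value
$$
\mu=e^{-(r-1)s}\bigl(1+(r-1)c(s)/c'(s)\bigr).
$$
Since $c(s)/c'(s)\le1-e^{-s}$ in both cases, (5) gives $\mu\le\psi$.

The likelihood ratio at time $T$ is $r^{Z_T}e^{-(r-1)T}$. Every test of size at most $\alpha$ therefore satisfies
$$
\begin{aligned}
1-\text{power}+\kappa\,\mathbb E[T]
&\ge\mathbb E\bigl[(e^{-(r-1)T}+\kappa c(T))\mathbf 1\{\text{pass},Z_T=0\}\bigr]+\psi\Pr(\text{pass},Z_T\ge1)\\
&\ge\mu(1-\alpha).
\end{aligned}
$$

The following test attains equality. With probability $1-(1-\alpha)e^s$, select immediately. Otherwise watch until time $s$ and pass exactly when there is no arrival. In the general case, stop early at the first arrival. This test has size $\alpha$, duration $(1-\alpha)c(s)$, and the stated power. Since $\kappa>0$, Theorem 2 shows that every smaller rate falls strictly short. ∎

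At the canonical scaling, matching private search corresponds to
$$
s=\frac{\alpha r+\ln(1-\alpha)}{r-1}\approx0.4298.
$$
Condition (5) holds there, with sides $0.601$ and $0.948$.

**Table 2. Least share of full disclosure at the canonical scaling, with $N$ actions.**

| Institution | To match private search (0.8466) | To match the planner (0.8736) |
|---|---|---|
| Delegation allowed | 0 | 0.6487 |
| Command | 0.5369 | 0.6487 |
| Simultaneous command | 0.6605 | 0.8244 |

Here a commanding planner spends about four fifths of her budget recovering what the searchers would have achieved unaided. Delegation removes that expense at the low end of the frontier, but does not lower the price of the planner's full value. Interaction does lower it.

## 6. Formal lineage

**Discovery benchmarks.** The environment, its sparse-evidence limit, and the two endpoint values are due to Nakajima (2026a). Nakajima (2026b) studies a block of agents who pool their complete signals while the others search privately, and characterizes when enlarging the block helps. That analysis compares prescribed sharing arrangements. We optimize over all conversations at a given cost.

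**Multiparty communication.** For $k$ players and $n$ coordinates, Phillips, Verbin, and Zhang (2012) prove $\Omega(n\log k)$ blackboard bounds for coordinatewise AND and OR. Braverman and Oshman (2015) prove that set disjointness costs $\Theta(n\log k+k)$. Their insight that a transcript must point to a particular player is the closest precedent for Section 4. Our striking stage shares with their upper bound the idea of announcing only new elements. Braverman, Garg, Pankratov, and Weinstein (2013) use a continuous-time protocol to obtain the exact constant for two-party disjointness. Dobzinski, Nisan, and Oren (2014) show that interaction saves communication in allocation problems.

**Distributed inference.** Shamir (2014) studies finding one biased coordinate under information constraints. Acharya, Canonne, Sun, and Tyagi (2022) study the value of interaction in sparse estimation, and Kazemi and Jog (2026) study the information cost of binary testing by broadcast. These problems end in a public answer. In ours the target cannot be reliably identified even from all the clues, and the output is a portfolio of possibly private actions.

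**Sequential analysis.** Sequential tests for a Poisson rate are classical (Dvoretzky, Kiefer, and Wolfowitz, 1953; Peskir and Shiryaev, 2000). Malloy and Nowak (2011) use coordinatewise sequential testing for sparse recovery. Lemma 2 is a discrete relative of the time change of a point process by its compensator (Papangelou, 1972). What Theorem 2 adds is that arbitrary questions cannot outperform box-by-box tests in this limit.

**Teams and delegation.** The model is a team problem with costly communication (Marschak and Radner, 1972). The observation that delegation lets agents use information they cannot transmit appears in Melumad, Mookherjee, and Reichelstein (1992). Table 2 measures that advantage in one environment.

## 7. Limitations and extensions

The searchers answer truthfully and obey instructions. Their clues are symmetric and conditionally independent. We do not treat prize competition or common-source copying.

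The cost model also matters. Each answer comes from one addressed searcher. A show of hands, which reveals at unit cost whether anyone holds a given box, is a different channel, and our lower bounds do not apply to it.

Apart from Proposition 1, the results are limits. Their error terms vanish slowly, so the tables should not be read as estimates for sixteen boxes. For $r<1/(1-\alpha)$, we determine the value of rate zero but not the value of complete silence. Theorem 2 characterizes the command frontier for every proportional action budget, but we evaluate it explicitly only under the hypotheses of Corollary 2.

## 8. Conclusion

In sparse-evidence search, the pooled posterior takes a constant number of bits per searcher to describe, yet matching its value takes a logarithmic number. The extra cost comes from identifying which searchers hold which clues. An optimal coordinator pays it only for boxes she would otherwise skip, and lets other searchers act on their clues without reporting them.

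## Appendix A. Proof of the upper bound in Theorem 1

Fix $s\in[0,\alpha]$ and write
$$
t=t(s),\qquad y=te^s\le1-\frac1r,\qquad F(\sigma,\tau)=e^{-(r-1)\sigma-r\tau}.
$$
We charge $\mu$ for each action and $\kappa$ for each exposure, where
$$
\mu=\frac{F(s,t)}{1-y},\qquad\kappa=\mu t.
$$

**Lemma 3 (Supporting prices).** *We have $\mu\le\psi=re^{-\alpha(r-1)}$. Moreover, for all $\sigma,\tau\ge0$ with $\sigma+\tau\le\alpha$,*
$$
F(\sigma,\tau)+\kappa(e^\sigma-1)\ge\mu(1-\tau). \tag{6}
$$

*Proof.* Since $\mu\le rF(s,t)$, the first claim follows from $(r-1)s+rt\ge(r-1)\alpha$. This is clear when $t=\alpha-s$. Otherwise the left side equals $(r-1)(s+e^{-s})\ge r-1$.

For (6), let $d=\sigma+\tau-s-t$. Either $r(1-y)=1$, or else $s+t=\alpha$, in which case $d\le0$ and $r(1-y)\ge1$. Both cases give $r(1-y)d\le d$. By convexity,
$$
(1-y)e^{-rd}+y\ge e^{-r(1-y)d}\ge e^{-d}.
$$
Multiplying by $\mu e^{\sigma-s}$ gives
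$$
F(\sigma,\tau)+\kappa e^\sigma\ge\mu e^{t-\tau}\ge\mu(1+t-\tau)=\kappa+\mu(1-\tau).\qquad\blacksquare
$$

Fix a deterministic protocol. For a box $b$ and a cell $\rho$, define the loss and the load by
$$
v_b=\frac{\mathbb P_b(\rho,\ b\text{ unopened})}{\mathbb U(\rho)},\qquad
\ell_b=\mathbb E_{\mathbb U}[\text{number of searchers opening }b\mid\rho].
$$
They satisfy
$$
\frac1M\sum_b\mathbb E_{\mathbb U}[v_b]=1-G,\qquad
\frac1M\sum_b\mathbb E_{\mathbb U}[\ell_b]=\frac NM. \tag{7}
$$
We bound $v_b+\mu\ell_b$ from below, one cell at a time.

*Step 1: cells with $k_b\ge1$.* Let $\omega=\mathbb U(b\text{ unopened}\mid\rho)$. Every profile in the cell has $C_b\ge1$. By (2) and Lemma 3, $v_b\ge(Mq)^Nr\omega\ge\mu\omega-o(1)$. Also $\ell_b\ge1-\omega$. Therefore
$$
v_b+\mu\ell_b\ge\mu-o(1).
$$

*Step 2: cells with $k_b=0$ and $m_b\le\alpha+\sqrt\eta$.* Under $\mathbb U(\cdot\mid\rho)$, the clues are independent and $X_i=b$ has probability $x_i\le1/K$. Define
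$$
\gamma_i=\mathbf 1\{f_i(b)=b\},\qquad
\delta_i=\mathbb U\bigl(f_i(X_i)=b\mid\rho,\ X_i\ne b\bigr),
$$
and put $w=\prod_i(1-\delta_i)$ and $\tau'=\sum_i\gamma_ix_i\le m_b$. By (2),
$$
\begin{aligned}
v_b&=(Mq)^N\prod_i\bigl[(1-x_i)(1-\delta_i)+rx_i(1-\gamma_i)\bigr]\\
&\ge w\,(Mq)^N\prod_i\bigl[1+x_i(r-1-r\gamma_i)\bigr]\\
&=w\exp\bigl(-(r-1)(\alpha-m_b)-r\tau'+o(1)\bigr).
\end{aligned}
$$
The last line uses $\sum_ix_i^2\le m_b/K=o(1)$. Since $\sum_i\delta_i\ge1-w$, we also have
$$
\ell_b=\tau'+\sum_i(1-x_i)\delta_i\ge\tau'+1-w-\frac1K.
$$

Set $\sigma=(\alpha-m_b)^+$ and $\tau=\min\{\tau',\alpha\}$. Then $\sigma+\tau\le\alpha$, and these two numbers are within $\sqrt\eta$ of $\alpha-m_b$ and $\tau'$, respectively. Using $\tau'\ge w\tau$, we obtain
$$
v_b\ge wF(\sigma,\tau)-o(1),\qquad \ell_b\ge1-w(1-\tau)-o(1).
$$
Inequality (6) and $0\le w\le1$ now give
$$
v_b+\mu\ell_b\ge\mu+w\bigl[F(\sigma,\tau)-\mu(1-\tau)\bigr]-o(1)\ge\mu-\kappa(e^\sigma-1)-o(1).
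$$

*Step 3: averaging.* The remaining cells have $m_b>\alpha+\sqrt\eta$. By (4) and Markov's inequality, their total probability is at most $\sqrt\eta$. On them $v_b+\mu\ell_b\ge0$. Hence, with $\sigma=(\alpha-m_b)^+$,
$$
\mathbb E_{\mathbb U}[v_b+\mu\ell_b]\ge\mu-\kappa\,\mathbb E_{\mathbb U}\bigl[(e^\sigma-1)\mathbf 1\{k_b=0\}\bigr]-o(1).
$$
In the coupling of Lemma 2, both $\sigma$ and $T$ lie in $[0,\alpha]$, and $|\sigma-T|\le|m_b+T-\alpha|$. By (3) and (4),
$$
\mathbb E_{\mathbb U}\bigl[(e^\sigma-1)\mathbf 1\{k_b=0\}\bigr]
=\mathbb E\bigl[(e^T-1)\mathbf 1\{Z_T=0\}\bigr]+o(1)
\le\mathbb E_{\mathbb U}[k_b]+o(1).
$$
Averaging over $b$ and applying (7) and Lemma 1 yields
$$
1-G\ge\mu(1-\alpha)-\kappa(1+o(1))\frac B{M\log M}-o(1).
$$
The errors are uniform and the inequality is affine in $(G,B)$, so it also holds for lotteries. Consequently,
$$
\Gamma(\beta)\le1-\mu(1-\alpha)+\kappa\beta\qquad\text{for all }\beta\ge0. \tag{8}
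$$

*Step 4: tightness and shape.* At $\beta=\beta(s)$,
$$
\mu(1-\alpha)-\kappa\beta(s)=\mu(1-\alpha)\frac{1-y}{1-t}=(1-\alpha)\frac{F(s,t)}{1-t}.
$$
Together with Section 3.1, this proves (1).

For $s=\alpha$ we have $\kappa=0$, and (8) reads $\Gamma\le G_{\rm planner}$. Equality holds at $\beta^*$, and hence at every larger rate. Thus $\Gamma$ is the pointwise minimum of the affine bounds (8), and it is concave. For $s<\alpha$, the bound touching $\Gamma$ at $\beta(s)$ has positive slope, so every smaller rate gives strictly less discovery. Since $\Gamma$ is nondecreasing, it is strictly increasing on $[0,\beta^*]$. ∎

## Appendix B. Proof of Theorem 2

*Step 1: from protocols to tests.* Fix a deterministic command protocol and a box $b$, and apply Lemma 2. The likelihood ratios of the output cell $\rho$ and of the stopped process are
$$
W=\frac{\mathbb P_b(\rho)}{\mathbb U(\rho)}=(Mq)^Nr^{k_b}\prod_i\bigl(1+(r-1)x_i\bigr),
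\qquad
\Lambda=r^{Z_T}e^{-(r-1)T}.
$$
With probability $1-o(1)$, we have $Z_T=k_b$ and $|m_b+T-\alpha|\le\sqrt\eta$. On that event, (2) and $x_i\le1/K$ give $W=(1+o(1))\Lambda$. Moreover, $\Lambda\le r^{Z_\alpha}$, which is square integrable. Hence $\mathbb E(\Lambda-W)^+=o(1)$. Both ratios have mean one, so $\mathbb E|W-\Lambda|=o(1)$.

Given a sequence of command protocols of rate at most $\beta$, define a test for each $M$. Draw the protocol's lottery and a uniform box $b$, run the embedding, and select if the cell's leaf names $b$.

- Its size is at most $L/M=\lambda+o(1)$.
- Its duration is at most $\beta+o(1)$, by Lemmas 1 and 2.
- Its power is $\mathbb E[\Lambda\mathbf 1\{\text{select}\}]=\mathbb E[W\mathbf 1\{\text{select}\}]+o(1)=G+o(1)$.

Modify the test to pass immediately with probability $\varepsilon>0$. Since $\lambda,\beta>0$, it meets both constraints for large $M$. Letting $\varepsilon\to0$ gives the upper bound on $\Gamma_{\rm cmd}$.

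*Step 2: simultaneous protocols.* In a deterministic simultaneous protocol, $x_i$ depends only on $X_i$. The $x_i$ are then independent under $\mathbb U$, so $\operatorname{Var}(m_b)\le\mathbb E[m_b]/K\le1/K$. By (4), the constant
$$
T_0=\min\bigl\{\alpha,\ (\alpha-\mathbb E[m_b])^++\sqrt\eta\bigr\}
$$
satisfies $\Pr(T>T_0)=o(1)$ and $T_0\le\mathbb E[T]+o(1)$.

Watch the process until $T_0$. Copy the previous test's decision if $T\le T_0$, and pass otherwise. The size does not rise, and the power falls by at most $\mathbb E[r^{Z_\alpha}\mathbf 1\{T>T_0\}]=o(1)$. The time $T_0$ depends only on the lottery and on $b$, so the test is fixed-length. The upper bound on $\Gamma_{\rm sim}$ follows as in Step 1.

*Step 3: from tests to protocols.* Take a feasible test. At an arbitrarily small loss of power, we may assume that its size is below $\lambda$ and its duration is below $\beta$. Choose $J$ with $\mathbb E[T]+\alpha/J\le\beta$. Divide $[0,\alpha]$ into $J$ equal intervals and the searchers into $J$ nearly equal groups.

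Give each box an independent copy of the test. A box is *live* in round $j$ if its test has not stopped by the start of interval $j$. In that round, each member of group $j$ is asked whether her clue is live, and names it if so. For each named clue, the coordinator gives that box's test an arrival at an independent uniform time in interval $j$. At the end, she opens the selected boxes if there are at most $L$ of them.

For the analysis, also give arrivals to boxes that are no longer live. This changes no decision. Given $\theta$, the group counts of any two boxes converge jointly in total variation to independent Poisson variables. Their means are $\alpha/J$ for a false box and $r\alpha/J$ for the target. The two arrival processes therefore converge in total variation to independent Poisson processes, each of rate $1$ or $r$.

It follows that the probability of selecting the target tends to the power. By Chebyshev's inequality, the fraction of boxes selected tends in probability to the size. The action budget is therefore met with probability tending to one.

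Let $\bar T$ be $T$ rounded up to a multiple of $\alpha/J$. The number of times a box $b$ is named is at most $C_b$, which has bounded second moment. For a false box, its expectation therefore tends to
$$
\mathbb E[Z_{\bar T}]=\mathbb E[\bar T]\le\beta.
$$
The target is named $O(1)$ times in expectation. Thus $B\le N+(\beta+o(1))M\lceil\log M\rceil$, and the rate is at most $\beta$.

If the test is fixed-length, the live sets are determined by the lottery, and the protocol is simultaneous. ∎

## Appendix C. Status of claims

All theorems, lemmas, corollaries, and the proposition are proved analytically above. The decimals are rounded evaluations of the displayed formulas. No claim rests on simulation or enumeration.
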